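\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Esam}{\mathcal{E}_{\mathrm{SAM}}}
\newcommand{\Ecvx}{\mathcal{E}_{\mathrm{cvx}}}
\newcommand{\Eqc}{\mathcal{E}_{\mathrm{qc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\title{SAM as the Optimal Quasiconvex Relaxation of Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
M\"ollenhoff and Khan related sharpness-aware minimization (SAM) to the optimal convex relaxation of the Bayes objective by matching stationary points. We obtain a correspondence between \emph{global} minimizers, for nonconvex losses, from a tighter bound: the optimal \emph{quasiconvex} relaxation. The correspondence is exact when the top Hessian eigenvalue dominates the average eigenvalue around the solution. For any $L$-smooth loss with $P$ parameters and SAM radius $\rho$, its error is at most $L\rho^2/P$. The tighter bound is needed. The convex relaxation can miss the SAM optimum by $L\rho^2/8$ in every dimension $P\ge2$, even for a strongly convex loss, and we find the sharp threshold at which it stops recovering SAM.
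\end{abstract}

\section{Introduction}

Sharpness-aware minimization (SAM) \citep{foret} trains a model on the largest loss in a ball around its parameters, whereas variational Bayes uses the average loss under a posterior. \citet{mk} found a link between the two. They regard the expected negative loss as a function of the posterior's moments and replace it by its greatest convex lower bound. This produces a max-loss with a quadratic penalty in place of SAM's ball. Their main result, Theorem~2 of that paper, asserts that this objective has the same minimizers as SAM for suitable hyperparameters, provided that SAM's constraint is active. The proof compares first-order conditions. It does not address global minimizers, and we will see that for these the assertion can fail.

We prove a global correspondence by giving up less of the Bayes objective. We use the greatest lower bound with convex \emph{sublevel sets}. Such quasiconvex bounds are built from half-spaces, and a half-space of Gaussian moments is a bound on the mean squared distance to a point. SAM's radius therefore appears as a dual variable, and no penalty has to be converted into a constraint.

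This strengthens the earlier theorem in three respects. First, the relaxation is always at least as close to Bayes as the convex one. Second, every global SAM minimizer globally minimizes the relaxation for an explicit prior (Theorem~\ref{thm:main}), under a mild restriction on the weight decay. This holds exactly under a curvature condition, and up to $L\rho^2/P$ for every $L$-smooth loss, whether or not the constraint is active. Third, the loss may grow faster than a quadratic, in which case the convex relaxation is vacuous. For a wide two-layer linear network, for instance, the convex objective is identically $+\infty$, while the new one contains exactly the SAM loss. We also determine how far the convex relaxation itself reaches (Theorem~\ref{thm:convex}).

The moment parameterization and the elimination of the posterior follow \citet{mk}. Quasi-conjugates are due to \citet{gp}; see also \citet{pv}. \citet{foret} use concentration to bound the expected loss of a Gaussian centered in the ball by a max-loss, and \citet{ujvary} read this as saying that SAM is a loose, approximate upper bound on variational inference. Theorem~\ref{thm:max}(a) extends that argument to off-center Gaussians. Those works do not identify SAM with an optimal bound or compare minimizers. \citet{nguyen} recover SAM from distributional robustness by choosing a transport cost that is infinite outside the ball. In our derivation the ball comes from the Gaussian family. Finally, \citet{wen} relate worst-case and average-case sharpness at small radii to the top eigenvalue and the trace of the Hessian. Our exactness condition compares the same two quantities at a fixed radius.

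\section{SAM as the Optimal Quasiconvex Relaxation of Bayes}

Throughout, the loss $\ell:\R^P\to\R$ is continuous, bounded below and of at most polynomial growth. We call it $L$-smooth if its gradient is $L$-Lipschitz, where $L>0$. For $\rho,\delta>0$, the SAM objective is
\begin{equation}\label{eq:sam}
\Esam(\theta;\rho,\delta)=S_\rho(\theta)+\frac\delta2\|\theta\|^2,
\qquad S_\rho(\theta)=\max_{\|\epsilon\|\le\rho}\ell(\theta+\epsilon).
\end{equation}
It is continuous and coercive, so it has a minimizer. The Bayes objective, which is to be maximized, is
\begin{equation}\label{eq:bayes}
\mathcal L(q)=\E_q[-\ell(\theta)]-\KL(q\,\|\,p),
\end{equation}
with prior $p=\cN(0,I/\delta_0)$ and an isotropic Gaussian posterior $q=\cN(\omega,vI)$.

The convex relaxation of \citet{mk} amounts to minimizing
\begin{equation}\label{eq:cvx}
\begin{split}
\Ecvx(m,\sigma;\delta')&=R_\sigma(m)+\frac{\delta'}2\|m\|^2-\frac P2\log(\sigma^2\delta'),\\
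R_\sigma(m)&=\sup_{\epsilon\in\R^P}\ \ell(m+\epsilon)-\frac{\|\epsilon\|^2}{2\sigma^2},
\end{split}
\end{equation}
where $\delta'=1/(\sigma^2+1/\delta_0)$. Their theorem states that each $(\rho,\delta)$ admits $(\sigma,\delta')$ with
\begin{equation}\label{eq:claim}
\argmin_\theta\ \Esam(\theta;\rho,\delta)=\argmin_m\ \Ecvx(m,\sigma;\delta'),
\end{equation}
if the SAM perturbation has norm $\rho$ at a stationary point. The difficulty is that a maximizer over the ball is only a stationary point of the penalized problem in \eqref{eq:cvx}, which need not be concave. We now construct a relaxation that avoids this step.

\subsection{From expected loss to a hard constraint via quasi-conjugates}

Isotropic Gaussians form an exponential family with sufficient statistics $(\theta,\|\theta\|^2)$. The expectation parameter of $q_\mu=\cN(\omega,vI)$ is $\mu=(\omega,\|\omega\|^2+Pv)$. It ranges over the open convex set $\cM\subset\R^{P+1}$ given by $v>0$. The natural parameters range over $\Omega=\R^P\times(-\infty,0)$. Put $f(\mu)=\E_{q_\mu}[-\ell(\theta)]$. The convex relaxation replaces $f$ by
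\[
f^{**}(\mu)=\sup_{\lambda\in\Omega}\ \ip\lambda\mu-f^*(\lambda),
\qquad f^*(\lambda)=\sup_{\mu'\in\cM}\ \ip\lambda{\mu'}-f(\mu').
\]
We use the second quasi-conjugate \citep{gp} instead,
\begin{equation}\label{eq:qconj}
f^\diamond(\mu)=\sup_{\lambda\in\Omega}\ \inf\big\{f(\mu'):\ \mu'\in\cM,\ \ip\lambda{\mu'}\ge\ip\lambda\mu\big\}.
\end{equation}
To describe its half-spaces, define
\[
r(\mu,m)^2=\E_{q_\mu}\|\theta-m\|^2=\|\omega-m\|^2+Pv,
\qquad \cH(m,\rho)=\{\mu\in\cM:\ r(\mu,m)\le\rho\},
\]
and let
\begin{equation}\label{eq:G}
G_\rho(m)=\sup_{\mu\in\cH(m,\rho)}\E_{q_\mu}[\ell(\theta)].
\end{equation}

\begin{proposition}\label{prop:hull}
The function $f^\diamond$ is quasiconvex, satisfies $f^{**}\le f^\diamond\le f$ on $\cM$, and is given by
\begin{equation}\label{eq:hull}
f^\diamond(\mu)=-\inf_m\ G_{r(\mu,m)}(m).
\end{equation}
Suppose that $\E_{\cN(\omega,vI)}[\ell]\to\infty$ as $v\to\infty$ for each $\omega$, as is the case for coercive losses. Then $f^\diamond$ is the greatest quasiconvex lower bound of $f$.
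\end{proposition}

The proof, a standard separation argument, is in Appendix~\ref{app:hull}. The Gaussians in \eqref{eq:G} have unbounded support, so $G_\rho$ could depend on the loss far outside SAM's ball. The next theorem controls the difference
\[
\gamma_\rho(m)=G_\rho(m)-S_\rho(m).
\]
We write $\lambda_{\max}(\theta)$ for the largest eigenvalue of $\nabla^2\ell(\theta)$, and $\bar\lambda(\theta)=\tr\nabla^2\ell(\theta)/P$ for the average eigenvalue.

\begin{theorem}\label{thm:max}
Fix $m\in\R^P$ and $\rho>0$.
\begin{enumerate}
\item[(a)] Let $Z\ge0$ be a random variable with $\Pr(Z>t)=e^{-t^2/2}$. For every loss,
\[
S_\rho(m)\le G_\rho(m)\le\E\big[S_{\rho(1+Z/\sqrt P)}(m)\big]<\infty.
\]
In particular, $0\le\gamma_\rho(m)\le K\rho\sqrt{\pi/(2P)}$ if $\ell$ is $K$-Lipschitz.
\item[(b)] If $\ell$ is $L$-smooth, then $\gamma_\rho(m)\le L\rho^2/P$.
\item[(c)] The identity $G_\rho(m)=S_\rho(m)$ holds in each of the following cases.
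\begin{enumerate}
\item[(i)] For some $\sigma$, the supremum defining $R_\sigma(m)$ is attained at a point with $\|\epsilon\|=\rho$.
\item[(ii)] The loss is $C^2$ with a Hessian of polynomial growth, a number $\tau\ge0$ satisfies $\E_{q_\mu}[\bar\lambda(\theta)]\le\tau$ for all $\mu\in\cH(m,\rho)$, and
\begin{equation}\label{eq:active}
\max_{\|\epsilon\|\le\rho}\ \ell(m+\epsilon)-\frac\tau2\|\epsilon\|^2
\quad\text{is attained at a point with }\|\epsilon\|=\rho.
\end{equation}
Condition \eqref{eq:active} holds whenever $\lambda_{\max}(\theta)\ge\tau$ for all $\|\theta-m\|\le\rho$.
\item[(iii)] The Hessian is $M$-Lipschitz in operator norm and $\lambda_{\max}(m)-\bar\lambda(m)\ge2M\rho$.
\end{enumerate}
\end{enumerate}
The orders $K\rho/\sqrt P$ in (a) and $L\rho^2/P$ in (b) cannot be improved.
\end{theorem}

Appendix~\ref{app:max} contains the proof. Case (i) is the situation in which the passage from constraint to penalty is globally valid, so the new relaxation retains all such cases. Case (ii) is a quantitative form of the active-constraint hypothesis of \citet{mk}, and \eqref{eq:active} reduces to that hypothesis at $\tau=0$. The margin $\tau$ is only an average curvature. If the trace of the Hessian is at most $T\ge0$, one can take $\tau=T/P$. A top eigenvalue far above the bulk of the spectrum is commonly observed in deep networks \citep{ghorbani}.

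\subsection{Global equivalence of SAM and the relaxed objective}

We now replace $f$ by $f^\diamond$ in \eqref{eq:bayes}. The posterior can be eliminated, which leaves a minimization over the center and the radius of
\begin{equation}\label{eq:qc}
\Eqc(m,\rho;\delta_0)=G_\rho(m)+\min_{\mu\in\cH(m,\rho)}\KL(q_\mu\,\|\,p).
\end{equation}
More precisely, Appendix~\ref{app:obj} shows that, for a fixed prior,
\begin{equation}\label{eq:chain}
\begin{split}
\sup_\mu\mathcal L(q_\mu)&\ \ge\ \sup_\mu\big[f^\diamond(\mu)-\KL(q_\mu\|p)\big]\\
&\ =\ -\inf_{m,\rho}\Eqc(m,\rho;\delta_0)\ \ge\ -\inf_{m,\sigma}\Ecvx(m,\sigma;\delta').
\end{split}
\end{equation}
The new bound thus lies between Bayes and the convex relaxation. Our main result says that minimizing it over $m$, with $\rho$ fixed, recovers SAM with the same radius.

\begin{theorem}\label{thm:main}
Let $\rho,\delta>0$, and let $\theta_*$ be any global minimizer of $\Esam=\Esam(\cdot\,;\rho,\delta)$. Assume that $\|\theta_*\|>\rho$ or $\delta\rho^2\le P/4$. Then the equation
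\begin{equation}\label{eq:s}
s^2\|\theta_*\|^2+\frac P\delta\,s(1-s)=\rho^2
\end{equation}
has a solution $s\in(0,1)$. For $\delta_0=\delta/(1-s)$, the function $\Eqc=\Eqc(\cdot\,,\rho;\delta_0)$ attains its minimum, and the following hold.
\begin{enumerate}
\item[(a)] For every global minimizer $m_*$ of $\Eqc$,
\[
\Esam(m_*)-\min\Esam\le\gamma_\rho(\theta_*),
\qquad \Eqc(\theta_*)-\min\Eqc\le\gamma_\rho(\theta_*).
\]
Both errors are at most $L\rho^2/P$ for an $L$-smooth loss, and at most $K\rho\sqrt{\pi/(2P)}$ for a $K$-Lipschitz loss.
\item[(b)] If $\gamma_\rho(\theta_*)=0$, in particular if one of the conditions of Theorem~\ref{thm:max}(c) holds at $\theta_*$, then
\begin{equation}\label{eq:exact}
\theta_*\in\argmin_m\ \Eqc(m,\rho;\delta_0)\ \subseteq\ \argmin_\theta\ \Esam(\theta;\rho,\delta).
\end{equation}
The two sets are equal if all SAM minimizers have the same norm and $\gamma_\rho$ vanishes on them, for example if $\theta_*$ is unique. For each $\rho$, the norms agree for all but countably many $\delta$.
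\item[(c)] At $m=\theta_*$, the minimum in \eqref{eq:qc} is attained by the posterior
\[
\cN\Big((1-s)\theta_*,\ \frac{s(1-s)}\delta\, I\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The KL term in \eqref{eq:qc} is a convex function of $\|m\|^2$, and we choose the prior so that SAM's weight decay is, up to a constant, its tangent at $\|\theta_*\|^2$. The relaxed objective then lies above a shifted SAM objective everywhere, and exceeds it by exactly $\gamma_\rho(\theta_*)$ at $\theta_*$. This is why the loss need not be convex and exactness has to be checked at one point only.

The restriction on $(\rho,\delta)$ ensures that a matching prior exists. It is weaker than what the convex relaxation needs for this purpose. The stationarity argument of \citet{mk} gives $\delta'=\delta$ and $\sigma^2=\rho/(\delta\|\theta_*\|)$, and these values come from a prior precision $\delta_0>0$ only when $\|\theta_*\|>\rho$.

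There is also a converse. For arbitrary $(\rho,\delta_0)$, any minimizer $m_*$ of $\Eqc$ solves the norm-constrained SAM problem up to the same gap:
\begin{equation}\label{eq:converse}
S_\rho(m_*)\le S_\rho(m)+\gamma_\rho(m)\qquad\text{whenever }\|m\|\le\|m_*\|.
\end{equation}
This applies in particular when the radius is learned by minimizing \eqref{eq:qc} jointly.

\section{How Far the Convex Relaxation Reaches}

Could a more careful proof give the same conclusions for $\Ecvx$? We show that it cannot. Fix $L,\rho>0$ and $P\ge2$. Choose $\varphi\in C^\infty(\R)$ with $\varphi(0)=\varphi'(0)=0$ and
\[
\varphi''=4\ \text{ on }[0,\infty),\qquad
1\le\varphi''<4\ \text{ on }(-\infty,0),\qquad
\varphi''=1\ \text{ on }(-\infty,-\rho/36].
\]
Write $\theta=(\theta_1,\theta')$ and, for $c\in\R^{P-1}$, define
\begin{equation}\label{eq:example}
\ell_c(\theta)=\frac L4\Big(\varphi(\theta_1)+\frac14\|\theta'-c\|^2\Big).
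\end{equation}
This loss is $L$-smooth and strongly convex. It has no local maximum, so SAM's constraint is active at every $\theta$. Below, a function that is identically $+\infty$ is regarded as having no minimizer.

\begin{theorem}\label{thm:convex}
Let $\ell$ be $L$-smooth, and let $\theta_*$ be a global minimizer of $\Esam(\cdot\,;\rho,\delta)$.
\begin{enumerate}
\item[(a)] If $\delta\|\theta_*\|\ge L\rho$, there is $\sigma^2\le1/L$ such that
\[
\theta_*\in\argmin_m\Ecvx(m,\sigma;\delta)\subseteq\argmin_\theta\Esam(\theta;\rho,\delta).
\]
\item[(b)] For $\ell=\ell_c$, some $(\sigma,\delta')$ satisfies \eqref{eq:claim} if and only if $\delta\|\theta_*\|\ge L\rho$. When $c=0$ and $\delta\ge3L$, the SAM problem has a global saddle point with $\|\epsilon\|=\rho$ and $\delta\|\theta_*\|=\frac{\delta}{L+\delta}L\rho$. Hence $L\rho$ in (a) cannot be replaced by any smaller multiple of it.
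\item[(c)] For $\ell=\ell_c$ with $\|c\|=3\rho$ and $\delta\le L/40$, we have $\|\theta_*\|>\rho$. For every $\sigma,\delta'>0$, every minimizer $m_*$ of $\Ecvx(\cdot\,,\sigma;\delta')$ satisfies
\[
\Esam(m_*)-\min\Esam\ge L\rho^2/8.
\]
If $P\ge7$, then $\argmin\Eqc=\{\theta_*\}$ for the prior of Theorem~\ref{thm:main}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:convex}. It also shows that, for every $L$-smooth loss and every $\sigma^2\le1/L$,
\begin{equation}\label{eq:map}
\argmin_m\Ecvx(m,\sigma;\delta')=(1+\sigma^2\delta_0)\,\argmin_\theta\Big[\ell(\theta)+\frac{\delta_0}2\|\theta\|^2\Big].
\end{equation}
This explains the failure. For small variances the convex relaxation only rescales the MAP estimate, and for larger variances it can be infinite. SAM moves toward the flatter side of the valley \eqref{eq:example}, and no rescaled MAP estimate does so.

\section{Illustration on a Linear Network}

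Consider a two-layer linear network of width $d$. Its parameters are $\theta=(U,W)$ with $U,W\in\R^{n\times d}$, its target is a nonzero matrix $Y\in\R^{n\times n}$, and its loss is
\[
\ell(U,W)=\tfrac12\|UW^\top-Y\|_F^2 .
\]
The loss is nonconvex and grows quartically along some rays. Thus $R_\sigma\equiv+\infty$ for every $\sigma$, and the convex relaxation carries no information.

\begin{proposition}\label{prop:net}
If $d\ge2n+8\rho^2/\|Y\|_{\op}$, then $G_\rho(m)=S_\rho(m)$ for every $m$.
\end{proposition}

Appendix~\ref{app:net} proves this and checks that $f^\diamond$ is the greatest quasiconvex lower bound for this loss. Since $P=2nd$, the exact correspondence \eqref{eq:exact} holds at every global SAM minimizer of such a network whenever $\delta\rho^2\le nd/2$.

\section{Discussion}

Relaxing the expected negative loss to a convex function of the moments gives a penalized adversary. Relaxing it only to a quasiconvex function gives SAM's constrained adversary, up to a gap that is of order $1/P$ for smooth losses and vanishes under a curvature condition. The second bound is tighter, and it recovers SAM's global minimizers where the first does not. Our counterexample concerns the global statement \eqref{eq:claim}. It does not affect the biconjugate formula of \citet{mk}, their matching of first-order conditions, or their algorithm.

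The gap $\gamma_\rho$ can be positive, so the identity $G_\rho=S_\rho$ does need a hypothesis. Our results concern the exact objective \eqref{eq:sam}. The usual one-step approximation of SAM can have other solutions \citep{park}. We have also treated only isotropic posteriors. With learned diagonal covariances, the half-spaces contain Gaussians concentrated near a line, and the dimension-dependent bounds proved here no longer apply. It remains open whether a quasiconvex relaxation leads to a practical algorithm in that setting.

\appendix
\section*{Appendix}

\section{Derivation of the Quasiconvex Bound}\label{app:hull}

\begin{proof}[Proof of Proposition~\ref{prop:hull}]
For fixed $\lambda$, the infimum in \eqref{eq:qconj} is a nondecreasing function of $\ip\lambda\mu$, so it is quasiconvex in $\mu$. A supremum of quasiconvex functions is quasiconvex. Taking $\mu'=\mu$ gives $f^\diamond\le f$. Every $\mu'$ in the half-space satisfies
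\[
f(\mu')\ge\ip\lambda{\mu'}-f^*(\lambda)\ge\ip\lambda\mu-f^*(\lambda),
\]
which gives $f^\diamond\ge f^{**}$.

Each $\lambda\in\Omega$ has the form $(m/\sigma^2,-1/(2\sigma^2))$, and then
\[
\ip\lambda\mu=\frac{\|m\|^2-r(\mu,m)^2}{2\sigma^2}.
\]
The feasible set in \eqref{eq:qconj} is therefore $\cH(m,r(\mu,m))$, whatever the value of $\sigma$. This proves \eqref{eq:hull}.

For optimality, let $g\le f$ be quasiconvex on $\cM$. Fix $\mu$ with $a=g(\mu)>-\infty$, and put $O=\{\mu'\in\cM:f(\mu')<a\}$. The function $f$ is continuous by dominated convergence, so $O$ is open. By hypothesis, $O$ contains $\mu+(0,t)$ for all large $t$. Quasiconvexity gives $g<a$ on the convex hull of $O$, so this open convex set does not contain $\mu$. Hence there is $\lambda$ with $\ip\lambda{\mu'}<\ip\lambda\mu$ for all $\mu'\in O$. Taking $\mu'=\mu+(0,t)$ shows that $\lambda\in\Omega$. The corresponding half-space in \eqref{eq:qconj} misses $O$, so $f^\diamond(\mu)\ge a$. For coercive $\ell$, the hypothesis follows from Fatou's lemma.
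\end{proof}

\section{Proof of Theorem~\ref{thm:max}}\label{app:max}

We use two facts about a $1$-Lipschitz function $F$ of a standard Gaussian vector: $\operatorname{Var}F\le1$, and $\Pr(F>\E F+t)\le e^{-t^2/2}$ for $t\ge0$ \citep[Theorems~3.20 and~5.6]{blm}. For the upper bounds we fix $\theta\sim\cN(\omega,vI)$ with
\begin{equation}\label{eq:feas}
\|\omega-m\|^2+Pv\le\rho^2
\end{equation}
and bound $\E\ell(\theta)$.

\paragraph{Part (a).}
If $\|\epsilon\|<\rho$, then $\cN(m+\epsilon,vI)$ satisfies \eqref{eq:feas} for small $v$, and its expected loss tends to $\ell(m+\epsilon)$ as $v\to0$. By continuity of $\ell$, it follows that $G_\rho(m)\ge S_\rho(m)$.

Write $\theta=\omega+\sqrt v\,z$ with $z$ standard Gaussian. Then $\|\theta-m\|$ is a $\sqrt v$-Lipschitz function of $z$. By \eqref{eq:feas}, its mean is at most $\rho$ and $\sqrt v\le\rho/\sqrt P$. Hence
\[
\Pr\big(\|\theta-m\|>\rho(1+t/\sqrt P)\big)\le e^{-t^2/2},\qquad t\ge0.
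\]
Thus $\|\theta-m\|$ is stochastically dominated by $\rho(1+Z/\sqrt P)$. Since $\ell(\theta)\le S_{\|\theta-m\|}(m)$ and $S_t(m)$ is nondecreasing in $t$, the upper bound follows. It is finite by polynomial growth. For a $K$-Lipschitz loss, use $S_{\rho+t}(m)\le S_\rho(m)+Kt$ and $\E Z=\sqrt{\pi/2}$.

\paragraph{Part (b).}
We construct a random point $y$ such that
\begin{equation}\label{eq:coupling}
\|y-m\|\le\rho,\qquad\E[\theta\mid y]=y,\qquad\E\|\theta-y\|^2\le2v.
\end{equation}
For $P=1$, take $y=\omega$. For $P\ge2$, choose a unit vector $e$ such that $\omega-m$ is a multiple of $e$, and write
\[
\theta=\omega+\sqrt v\,(\xi e+\chi u).
\]
Here $\xi,\chi,u$ are independent, $\xi$ is standard normal, $\chi$ is the norm of a standard Gaussian vector in $\R^{P-1}$, and $u$ is uniform on the unit sphere of $e^\perp$. Set $y=\omega+\sqrt v\,(\E\chi)u$. By orthogonality and $(\E\chi)^2\le P-1$,
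\[
\|y-m\|^2=\|\omega-m\|^2+v(\E\chi)^2\le\rho^2.
\]
The difference $\theta-y=\sqrt v\,(\xi e+(\chi-\E\chi)u)$ has mean zero given $u$. Its mean square is $v(1+\operatorname{Var}\chi)\le2v$. This proves \eqref{eq:coupling}.

Smoothness gives $\ell(\theta)\le\ell(y)+\ip{\nabla\ell(y)}{\theta-y}+\frac L2\|\theta-y\|^2$. The linear term has mean zero, so
\[
\E\ell(\theta)\le S_\rho(m)+Lv\le S_\rho(m)+L\rho^2/P.
\]

\paragraph{Part (c), case (i).}
Taking expectations in $\ell(\theta)\le R_\sigma(m)+\|\theta-m\|^2/(2\sigma^2)$ gives, for all $m,\rho,\sigma$,
\begin{equation}\label{eq:GR}
S_\rho(m)\le G_\rho(m)\le R_\sigma(m)+\frac{\rho^2}{2\sigma^2}.
\end{equation}
If $R_\sigma(m)$ is attained at $\epsilon$ with $\|\epsilon\|=\rho$, the right side equals $\ell(m+\epsilon)\le S_\rho(m)$.

\paragraph{Part (c), case (ii).}
Gaussian integration by parts, which polynomial growth justifies, gives the heat equation in integral form:
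\begin{equation}\label{eq:heat}
\E_{\cN(\omega,vI)}[\ell]=\ell(\omega)+\frac P2\int_0^v\E_{\cN(\omega,tI)}[\bar\lambda]\,dt.
\end{equation}
Every Gaussian in the integral satisfies \eqref{eq:feas}. Let $\epsilon_0$ be a maximizer in \eqref{eq:active} with $\|\epsilon_0\|=\rho$. Then
\[
\E\ell(\theta)\le\ell(\omega)+\frac{\tau Pv}2
\le\Big[\ell(\omega)-\frac\tau2\|\omega-m\|^2\Big]+\frac{\tau\rho^2}2
\le\ell(m+\epsilon_0)\le S_\rho(m).
\]
The sufficient condition is an instance of the weak maximum principle. Suppose that $\lambda_{\max}\ge\tau$ on the ball, and let $\tau'<\tau$. The Hessian of $\epsilon\mapsto\ell(m+\epsilon)-\tau'\|\epsilon\|^2/2$ has a positive eigenvalue at every point of the ball, so this function has no interior maximum. Its maxima over the ball and over the sphere therefore agree. Letting $\tau'\uparrow\tau$ gives \eqref{eq:active}.

\paragraph{Part (c), case (iii).}
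Both $\lambda_{\max}$ and $\bar\lambda$ are $M$-Lipschitz. Put $\tau=\bar\lambda(m)+M\rho$. Under \eqref{eq:feas} we have $\E\|\theta-m\|\le\rho$, so $\E\bar\lambda(\theta)\le\tau$. If $\tau<0$, then \eqref{eq:heat} gives $\E\ell(\theta)\le\ell(\omega)\le S_\rho(m)$. If $\tau\ge0$, then $\lambda_{\max}\ge\lambda_{\max}(m)-M\rho\ge\tau$ on the ball, and case (ii) applies.

\paragraph{Optimality of the orders.}
Take $m=0$ and $\theta\sim\cN(0,\rho^2I/P)$. The loss $K(\|\theta\|-\rho)_+$ is $K$-Lipschitz, and the loss $\frac L2(\|\theta\|-\rho)_+^2$ is $L$-smooth. Both have $S_\rho(0)=0$. By the central limit theorem, $\sqrt P(\|\theta\|/\rho-1)$ converges in law to $\cN(0,1/2)$. Fatou's lemma gives, for the two losses respectively,
\[
\liminf_{P\to\infty}\sqrt P\,\gamma_\rho(0)\ge\frac{K\rho}{2\sqrt\pi},
\qquad
\liminf_{P\to\infty}P\,\gamma_\rho(0)\ge\frac{L\rho^2}8 .
\]
This completes the proof. \qed

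\section{Derivation of the Relaxed Objective}\label{app:obj}

We first compute the KL term in \eqref{eq:qc} by exponential tilting. For $b\ge0$, let
\[
q^b(\theta)=\frac{p(\theta)\,e^{-b\|\theta-m\|^2/2}}{\mathcal Z_b},
\qquad\text{so that}\qquad
q^b=\cN\Big(\frac{b\,m}{b+\delta_0},\ \frac{I}{b+\delta_0}\Big).
\]
A Gaussian integral gives
\begin{equation}\label{eq:psi}
\psi(b,m):=-\log\mathcal Z_b-\frac{b\rho^2}2
=\frac{b\,\delta_0}{2(b+\delta_0)}\|m\|^2+\frac P2\log\Big(1+\frac b{\delta_0}\Big)-\frac{b\rho^2}2 .
\end{equation}
For every $\mu\in\cM$,
\begin{equation}\label{eq:kl}
\KL(q_\mu\|p)=\psi(b,m)+\KL(q_\mu\|q^b)+\frac b2\big(\rho^2-r(\mu,m)^2\big).
\end{equation}
Hence $\KL(q_\mu\|p)\ge\psi(b,m)$ on $\cH(m,\rho)$. Moreover,
\begin{equation}\label{eq:dpsi}
2\,\partial_b\psi(b,m)=\frac{\delta_0^2\|m\|^2}{(b+\delta_0)^2}+\frac P{b+\delta_0}-\rho^2
=\E_{q^b}\|\theta-m\|^2-\rho^2 .
\end{equation}
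This expression is strictly decreasing in $b$ and tends to $-\rho^2$. So $\psi(\cdot,m)$ has a unique maximizer $\hat b\ge0$. At $\hat b$ the derivative is nonpositive, and it is zero if $\hat b>0$. Thus $q^{\hat b}$ is feasible and makes the last two terms of \eqref{eq:kl} vanish. It attains the minimum in \eqref{eq:qc}, and
\begin{equation}\label{eq:closed}
\Eqc(m,\rho;\delta_0)=G_\rho(m)+\max_{b\ge0}\psi(b,m).
\end{equation}

We now prove \eqref{eq:chain}. The first inequality is $f^\diamond\le f$. Since $G_\rho(m)$ is nondecreasing in $\rho$, formula \eqref{eq:hull} gives
\[
\inf_\mu\big[-f^\diamond(\mu)+\KL(q_\mu\|p)\big]
=\inf_{m,\mu}\ \inf_{\rho\ge r(\mu,m)}\big[G_\rho(m)+\KL(q_\mu\|p)\big]
=\inf_{m,\rho}\Eqc(m,\rho;\delta_0).
\]
For the last inequality, fix $(m,\sigma)$. Put $b=1/\sigma^2$ and $\rho^2=\E_{q^b}\|\theta-m\|^2$, so that $\hat b=b$ by \eqref{eq:dpsi}. Then \eqref{eq:GR} and \eqref{eq:closed} give
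\[
\Eqc(m,\rho;\delta_0)\le R_\sigma(m)-\log\mathcal Z_b=\Ecvx(m,\sigma;\delta'),
\]
where we used $\delta'=b\delta_0/(b+\delta_0)$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Choice of the prior.}
The left side of \eqref{eq:s} is continuous in $s$ and vanishes at $s=0$. If $\|\theta_*\|>\rho$, it exceeds $\rho^2$ at $s=1$. If $\delta\rho^2\le P/4$, it is at least $\rho^2$ at $s=1/2$. In both cases there is a solution $s\in(0,1)$. Put $\delta_0=\delta/(1-s)$ and $b_*=\delta/s$. Then
\begin{equation}\label{eq:ids}
\frac1{b_*+\delta_0}=\frac{s(1-s)}\delta,\qquad
\frac{\delta_0}{b_*+\delta_0}=s,\qquad
\frac{b_*\delta_0}{b_*+\delta_0}=\delta .
\end{equation}
Substituting into \eqref{eq:psi} and \eqref{eq:dpsi}, and using \eqref{eq:s}, we obtain
\[
\psi(b_*,m)=\frac\delta2\|m\|^2+C,
\qquad
\partial_b\psi(b_*,m)=\frac{s^2}2\big(\|m\|^2-\|\theta_*\|^2\big),
\]
where $C=-\frac P2\log s-\frac{\delta\rho^2}{2s}$ does not depend on $m$.

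\paragraph{An identity between the objectives.}
Let $D(m)=\max_{b\ge0}\psi(b,m)-\psi(b_*,m)\ge0$. Because $\psi$ is concave in $b$ and $b_*>0$, we have $D(m)=0$ if and only if $\|m\|=\|\theta_*\|$. By \eqref{eq:closed},
\begin{equation}\label{eq:identity}
\Eqc(m)=\Esam(m)+\gamma_\rho(m)+D(m)+C\qquad\text{for all }m.
\end{equation}
Since $\gamma_\rho,D\ge0$, the function $\Eqc$ is coercive. It is also lower semicontinuous, because both terms in \eqref{eq:closed} are suprema of continuous functions of $m$. For $G_\rho$, this is seen by writing $\omega=m+\epsilon$ in \eqref{eq:G}. So $\Eqc$ attains its minimum.

\paragraph{Part (a).}
For a minimizer $m_*$ of $\Eqc$, identity \eqref{eq:identity} gives
\[
\Esam(\theta_*)+C\le\Esam(m_*)+C\le\Eqc(m_*)\le\Eqc(\theta_*)=\Esam(\theta_*)+C+\gamma_\rho(\theta_*).
\]
Both inequalities follow from this chain. The explicit rates come from Theorem~\ref{thm:max}.

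\paragraph{Part (b).}
If $\gamma_\rho(\theta_*)=0$, the three nonconstant terms on the right of \eqref{eq:identity} are all minimized at $\theta_*$. Therefore
\[
\argmin\Eqc=\big\{\theta\in\argmin\Esam:\ \gamma_\rho(\theta)=0,\ \|\theta\|=\|\theta_*\|\big\}.
\]
This proves \eqref{eq:exact} and the criterion for equality. The function $\delta\mapsto\min_\theta\Esam(\theta;\rho,\delta)$ is finite and concave on $(0,\infty)$, so it is differentiable outside a countable set. Each minimizer $\theta$ supplies the supergradient $\|\theta\|^2/2$. At a point of differentiability, all minimizers thus have the same norm.

\paragraph{Part (c).}
At $m=\theta_*$ we have $\hat b=b_*$. By \eqref{eq:ids}, $q^{b_*}$ is the stated Gaussian. \qed

\paragraph{The converse \eqref{eq:converse}.}
By \eqref{eq:psi}, the second term of \eqref{eq:closed} is nondecreasing in $\|m\|$. If $m_*$ minimizes $\Eqc$ and $\|m\|\le\|m_*\|$, it follows that $G_\rho(m_*)\le G_\rho(m)$. Now use $S_\rho(m_*)\le G_\rho(m_*)$.

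\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

Let $A$ be the set of maximizers of $\ell(\theta_*+\epsilon)$ over $\|\epsilon\|\le\rho$. By the theorem of \citet{danskin}, the directional derivative of $S_\rho$ at $\theta_*$ in direction $w$ is $\max_{\epsilon\in A}\ip{\nabla\ell(\theta_*+\epsilon)}w$. For convex $\ell$, the subdifferential of $S_\rho$ at $\theta_*$ is accordingly the convex hull of these gradients.

\paragraph{Part (a).}
The directional derivative of $\Esam$ at $\theta_*$ in direction $-\theta_*$ is nonnegative. So some $\epsilon_*\in A$ satisfies $\ip{\nabla\ell(\theta_*+\epsilon_*)}{-\theta_*}\ge\delta\|\theta_*\|^2$, and hence
\[
\|\nabla\ell(\theta_*+\epsilon_*)\|\ge\delta\|\theta_*\|\ge L\rho>0.
\]
Optimality of $\epsilon_*$ on the ball now gives $\|\epsilon_*\|=\rho$ and $\nabla\ell(\theta_*+\epsilon_*)=\epsilon_*/\sigma^2$ for some $\sigma^2\le1/L$. The function $\ell(\theta_*+\epsilon)-\|\epsilon\|^2/(2\sigma^2)$ is concave and stationary at $\epsilon_*$. Thus $R_\sigma(\theta_*)+\rho^2/(2\sigma^2)=S_\rho(\theta_*)$.

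We finish with the multiplier argument of \citet{everett}. By \eqref{eq:GR}, a constant shift of $\Ecvx(\cdot\,,\sigma;\delta)$ lies above $\Esam$, and we have just shown that it equals $\Esam$ at $\theta_*$. Both assertions follow.

\paragraph{Preliminaries for (b) and (c).}
Dividing $\ell$, $\delta$, $\delta'$ and $1/\sigma^2$ by $L/4$ leaves the minimizers of $\Esam$ and $\Ecvx$ unchanged, so we may assume $L=4$. The SAM minimizer is unique by strong convexity. From the definition of $\varphi$, for $t>0$,
\[
\varphi(t)=2t^2,\qquad 0<\varphi(-t)<2t^2,\qquad \varphi(-t)\le\frac{t^2}2+\frac{\rho t}{12}.
\]
In particular $\varphi(-t)\le\rho^2$ for $0\le t\le4\rho/3$. At $\theta=(t,c)$, the largest loss with a prescribed $\epsilon_1$ is $\varphi(t+\epsilon_1)+(\rho^2-\epsilon_1^2)/4$. This is convex in $\epsilon_1$, so
\begin{equation}\label{eq:ends}
S_\rho(t,c)=\max\{\varphi(t+\rho),\varphi(t-\rho)\}.
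\end{equation}

Next we show that \emph{every minimizer of $\Ecvx$ has $m_1=0$}. If $\sigma^2>1/4$, then $R_\sigma\equiv+\infty$ and there is no minimizer. If $\sigma^2\le1/4$, the objective is the sum of a finite function of $m'$ and of
\[
\sup_t\Big[\varphi(t)-\frac{(t-m_1)^2}{2\sigma^2}\Big]+\frac{\delta'}2m_1^2 .
\]
This expression is $0$ at $m_1=0$, since $\varphi(t)\le2t^2$. Elsewhere it is at least $\varphi(m_1)>0$.

\paragraph{Part (b).}
Sufficiency follows from (a) and uniqueness. For necessity, suppose that \eqref{eq:claim} holds. Then the first coordinate of $\theta_*$ is zero. Since $\varphi(-t)<\varphi(t)$ for $t>0$, every $\epsilon\in A$ has $\epsilon_1\ge0$. Optimality of $\theta_*$ gives
\begin{equation}\label{eq:mix}
-\delta\theta_*=\sum_ip_i\nabla\ell_c(\theta_*+\epsilon^{(i)})
\end{equation}
for finitely many $\epsilon^{(i)}\in A$ and positive weights $p_i$ summing to one. The first coordinate of \eqref{eq:mix} forces $\epsilon^{(i)}_1=0$ for every $i$.

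Put $a=\|\theta_*'-c\|$. The largest loss among perturbations with $\epsilon_1=\sqrt w$ is
\[
J(w)=2w+\tfrac14\big(a+\sqrt{\rho^2-w}\big)^2,\qquad0\le w\le\rho^2.
\]
It is maximized at $w=0$, so $J'(0)=2-(a+\rho)/(4\rho)\le0$. Hence $a\ge7\rho>0$, and every $\epsilon^{(i)}$ equals $(0,\rho(\theta_*'-c)/a)$. Equation \eqref{eq:mix} now gives $\delta\|\theta_*\|=(a+\rho)/2\ge4\rho$, as required.

Now let $c=0$ and $\delta\ge12$. Put $t=4/(4+\delta)\le1/4$, $\theta=(-t\rho,0)$ and $\epsilon=(\rho,0)$. We have
\[
\varphi((1-t)\rho)\ge\tfrac98\rho^2>\varphi(-(1+t)\rho),
\]
so by \eqref{eq:ends} the perturbation $\epsilon$ is optimal at $\theta$. Also $\theta$ minimizes the convex function $\ell_0(\cdot+\epsilon)+\frac\delta2\|\cdot\|^2$, because $4(1-t)\rho=\delta t\rho$. Thus $(\theta,\epsilon)$ is a global saddle point, $\theta_*=\theta$, and $\delta\|\theta_*\|=4\rho\,\delta/(4+\delta)$. This is below $4\rho$ and tends to $4\rho$ as $\delta\to\infty$.

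\paragraph{Part (c).}
Here $\delta\le1/10$. By \eqref{eq:ends}, $S_\rho(-\rho/3,c)\le\rho^2$, so
\[
\min\Esam\le\rho^2+\frac1{20}\Big(\frac19+9\Big)\rho^2\le\frac32\rho^2 .
\]
Any $m$ with $m_1=0$ has $\Esam(m)\ge\varphi(\rho)=2\rho^2$. The excess is therefore at least $\rho^2/2=L\rho^2/8$.

Moreover, $\frac14(\|\theta_*'-c\|+\rho)^2\le S_\rho(\theta_*)\le\frac32\rho^2$, which gives $\|\theta_*\|\ge(4-\sqrt6)\rho>\rho$. Finally, return to a general $L$. For $P\ge7$ we have everywhere
\[
\bar\lambda\le\frac L4\cdot\frac{4+(P-1)/2}P\le\frac L4\le\lambda_{\max}.
\]
Case (ii) of Theorem~\ref{thm:max}(c), with $\tau=L/4$, gives $\gamma_\rho\equiv0$. Theorem~\ref{thm:main}(b) then gives $\argmin\Eqc=\{\theta_*\}$. \qed

\paragraph{Proof of \eqref{eq:map}.}
This is an instance of difference-of-convex duality \citep{toland}, and we verify it directly. Write $m=(1+\sigma^2\delta_0)\theta$, and recall that $\delta'=\delta_0/(1+\sigma^2\delta_0)$. Choosing $\epsilon=-\sigma^2\delta_0\theta$ in \eqref{eq:cvx} gives
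\[
R_\sigma(m)+\frac{\delta'}2\|m\|^2\ge\ell(\theta)+\frac{\delta_0}2\|\theta\|^2 .
\]
The right side has a minimizer, and at each minimizer $\nabla\ell(\theta)=-\delta_0\theta=\epsilon/\sigma^2$. There $\epsilon$ is stationary for the inner problem, which is concave when $\sigma^2\le1/L$, so equality holds. The two sides therefore have the same minimizers in $\theta$.

\section{Details for the Linear Network}\label{app:net}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Let $\theta=(U,W)$, $E=UW^\top-Y$ and $\Lambda=\lambda_{\max}(\theta)$. The second derivative of $\ell$ in direction $(A,B)$ is
\[
\|AW^\top+UB^\top\|_F^2+2\ip E{AB^\top}.
\]
Summing over coordinate directions gives $\tr\nabla^2\ell(\theta)=n\|\theta\|^2$, so $\bar\lambda(\theta)=\|\theta\|^2/(2d)$.

Taking $A=0$ or $B=0$ gives $\Lambda\ge\max\{\|U\|_\op^2,\|W\|_\op^2\}$. Next take $A=xe^\top/\sqrt2$ and $B=ye^\top/\sqrt2$, where $x,y$ are leading left and right singular vectors of $E$ and $e\in\R^d$ is a unit vector. This gives $\Lambda\ge\|E\|_\op$. Consequently,
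\[
\|\theta\|^2\le n\big(\|U\|_\op^2+\|W\|_\op^2\big)\le2n\Lambda,
\qquad
\|Y\|_\op\le\|E\|_\op+\|U\|_\op\|W\|_\op\le2\Lambda .
\]

Fix $m$ and put $\tau=(\|m\|+\rho)^2/(2d)$. Minkowski's inequality gives $\E_{q_\mu}[\bar\lambda]\le\tau$ on $\cH(m,\rho)$. For $\|\theta-m\|\le\rho$,
\[
\tau\le\frac{(\|\theta\|+2\rho)^2}{2d}\le\frac{\|\theta\|^2+4\rho^2}d
\le\frac{2n+8\rho^2/\|Y\|_\op}d\,\Lambda\le\Lambda .
\]
Case (ii) of Theorem~\ref{thm:max}(c) now gives $G_\rho(m)=S_\rho(m)$.
\end{proof}

For this loss, \eqref{eq:heat} also gives $\E_{\cN(\omega,vI)}[\ell]\ge nPv^2/4$, which tends to infinity with $v$. The optimality statement of Proposition~\ref{prop:hull} therefore applies, although the loss is not coercive.

\end{document}
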